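# ON THE BEST POSSIBLE RATE OF CONCENTRATION OF STATISTICAL SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The search for the essential minimum of a bounded function $Q(w)$ from exact measurements is considered. A trial is a fault if its value exceeds the minimum by more than $\varepsilon$. For five classes of functions it is determined exactly when some procedure can keep the expected number of faults in $j$ trials at $O(a_j)$, with a constant depending on $Q$ and $\varepsilon$. For Borel functions on $[0,1]^n$ the order $\log j$ is necessary and sufficient, although there is no noise. For the Sobolev class $H^{s,p}$, $1<p<\infty$, the answer is any order above $\log j/\log\log j$ if $0<sp<n$, the order $(\log j)^{1-1/p}$ if $sp=n$, and any unbounded order if $sp>n$. For $0<sp<n$ the best constant is also found, provided the near-optimal set and the set of faults both exceed a known measure. On a sufficiently large abstract set, no procedure attains a rate that pure probabilistic search does not.

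**INTRODUCTION:** Devroye [1] proved that statistical search converges for measurable performance indices on an arbitrary set $W$ when the probabilities of drawing from a fixed basic distribution have a divergent sum. If the best point is repeated with probability tending to one, the trials themselves concentrate on the near-optimal set ([1], Theorem 2). The bound obtained there on the probability that the best point is poor ([1], (44)) is exponential in the expected number of basic search steps. This paper determines how far these results can be improved by any procedure, adaptive or not.

The main result (Theorem 4) is given in the table. All functions are bounded, and $a_j$ is the $j$-th partial sum of a sequence of probabilities beginning with 1. A procedure that makes $O(a_j)$ faults in expectation, for every $Q$ in the class and every $\varepsilon$, exists if and only if the condition holds. The last column describes a subsequence along which the condition fails.

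| Row | Class | Condition | Deficient order |
|---|---|---|---|
| 1 | measurable on $\{0,1\}^I$, $\operatorname{card} I>2^{\aleph_0}$ | $a_j/\log j\to\infty$ | $O(\log j)$ |
| 2 | Borel on $[0,1]^n$ | $\liminf a_j/\log j>0$ | $o(\log j)$ |
| 3 | $H^{s,p}$, $0<sp<n$ | $a_j\log\log j/\log j\to\infty$ | $O(\log j/\log\log j)$ |
| 4 | $H^{s,p}$, $sp=n$ | $\liminf a_j/(\log j)^{1-1/p}>0$ | $o((\log j)^{1-1/p})$ |
| 5 | $H^{s,p}$, $sp>n$ | $a_j\to\infty$ | $O(1)$ |

Later work gives general conditions of convergence [2], and rates for particular algorithms or under regularity assumptions [3-5]. Stratified search is known to dominate independent search [6,7]. Optimal confidence levels on Sobolev classes have been studied for integration [8].

Logarithmic lower bounds are classical for noisy measurements [9], as are dichotomies between attainable rates [10] and criteria that disregard losses below $\varepsilon$ [11]. The closest model is the bandit with infinitely many arms [12,13]. There the measurements are noisy and new arms are independent draws by assumption. Here the measurements are exact and the trials may be placed anywhere. Rows 1-4 and the sharp constants appear to be new. No novelty is claimed for row 5 or for parts (a) and (d) of Theorem 1, which are elementary.

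The upper bounds use a hierarchical search of the kind proposed at the end of [1], in the form of Owen's nested scrambling [14]. The lower bounds combine the comparison with a modified problem, due to Lai and Robbins [9], with standard potential theory [15]. Building one hard problem for infinitely many sample sizes is a familiar device in learning theory [16].

**DESCRIPTION OF THE ALGORITHM:** Let $(W,\mu)$ be a probability space, $\mu$ being the basic search distribution. Let $Q$ be bounded and measurable. Its essential infimum $q_{min}$ is the minimum in the sense of [1].

A *procedure* generates trial points $w_1^*,w_2^*,\dots$. Each is a measurable function of the values measured earlier and of a random element whose law does not depend on $Q$. A best trial point so far is the *basepoint*, and $q_j$ is its value after $j$ trials. The lower bounds hold for all procedures. The upper bounds are reached by the following one.

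A *schedule* is a sequence $\pi_j\in[0,1]$ with $\pi_1=1$. Put $a_0=0$ and $a_j=\pi_1+\dots+\pi_j$. Let $z_1,z_2,\dots$ be random points of $W$, and let $U$ be uniform on $[0,1)$ and independent of them. Iteration $j$ is as follows.

1°) If $\lfloor a_j+U\rfloor>\lfloor a_{j-1}+U\rfloor$, an event of probability $\pi_j$, then $w_j^*$ is the first unused $z_k$.

2°) Otherwise $w_j^*$ is the basepoint.

3°) $Q(w_j^*)$ is measured and the basepoint is updated.

On an abstract set the $z_k$ are independent with law $\mu$. On $W=[0,1]^n$, with Lebesgue measure $\mu$, they are generated hierarchically. Put $S=2^n$. A *cell* of level $m$ is one of the $S^m$ closed dyadic cubes of side $2^{-m}$.

Each cell has an automaton that, on successive calls, runs cyclically through its $S$ subcells in a uniformly random order. These orders are independent. To generate $z_k$, one calls the automaton of $W$, then that of the subcell it names, and so on. The resulting cells shrink to $z_k$. Every $z_k$ has law $\mu$, and the first point routed through a cell is uniform in that cell.

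**MEASURES OF PERFORMANCE:** For $\varepsilon>0$ define

$$(1)\quad B=\{Q>q_{min}+\varepsilon\},\qquad \theta_Q=\mu\{Q<q_{min}+\varepsilon\}>0,$$

$$(2)\quad r_j=\text{Prob}\{w_j^*\in B\},\qquad N_j=\sum_{i\le j}r_i,\qquad F_j=\text{Prob}\{q_j>q_{min}+\varepsilon\}.$$

The set $B$ is the *fault set*, $N_j$ is the expected number of faults, and $1-r_j$ is the mean degree of concentration of [1], (42). The dependence on $\varepsilon$ is suppressed, and that on $Q$ is shown when needed. If the basepoint is a fault, so were all trials. Hence

$$(3)\quad r_j\ge F_j,\qquad N_j\ge jF_j .$$

Let $\Phi_k=\text{Prob}\{z_1,\dots,z_k\in B\}$. After $j$ iterations the algorithm has used at least $\lfloor a_j\rfloor$ of the $z_k$, so it satisfies

$$(4)\quad \pi_j\,\mu(B)\le r_j\le \pi_j\,\mu(B)+\Phi_{\lfloor a_j\rfloor}.$$

**DEFINITION OF THE CLASSES:** In row 1, $W=\{0,1\}^I$ carries the product $\sigma$-algebra and the fair coin measure.

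In the other rows $W=[0,1]^n$, $s\ge0$ and $1<p<\infty$. Let $G_s$ be the Bessel kernel, with Fourier transform $(1+|\xi|^2)^{-s/2}$, and put $G_0*f=f$. Then $H^{s,p}=\{G_s*f:f\in L^p(R^n)\}$. For integer $s$ this is the space of functions with derivatives up to order $s$ in $L^p$.

The class $\mathcal H^{s,p}$ consists of the bounded Borel functions that agree almost everywhere (a.e.) on $W$ with a bounded element of $H^{s,p}$. Row 2 is the case $s=0$. Write

$$(5)\quad p'=\frac p{p-1},\qquad \kappa=\frac{sp}{n-sp}\ \ (sp<n),\qquad \ell_j=\frac{\log j}{\log\log j}.$$

The letter $A$ denotes positive constants depending only on $n,s,p$, which may change from line to line. The following published facts are used.

(P1) For $s>0$, $G_s$ is positive, radially decreasing and of integral 1. For $0<s<n$, the ratio $G_s(x)/|x|^{s-n}$ lies between two positive constants on $0<|x|\le3\sqrt n$. For $sp>n$, the elements of $H^{s,p}$ have continuous versions ([15], Section 1.2).

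(P2) Fix a smooth nondecreasing function $H$ equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty]$. If $0<s<n$ and $0\le f\in L^p$, then $H(G_s*f)\in H^{s,p}$ ([15], Theorem 3.3.3).

(P3) For $s>0$, $H^{s,p}\cap L^\infty$ is closed under multiplication ([17], Appendix).

For $s=0$, (P2) and (P3) are obvious. For all $s\geq 0$, the inequalities of Young and Chebyshev give

$$(6)\quad \mu\{G_s*f\ge x\}\le(\|f\|_p/x)^p\qquad(x>0).$$

The first lemma is a form of the quasi-continuity of Sobolev functions.

**Lemma 1:** Let $Q\in\mathcal H^{s,p}$, $q\in R$ and $0<\eta<1$. There are a finite union of cells $O$ and a function $f\ge0$ supported in $[-1,2]^n$ such that

$$(7)\quad \mu(O)\ge\mu\{Q<q\}-\eta,\qquad\|f\|_p\le\eta,\qquad G_s*f\ge1\ \text{ a.e. on } O\cap\{Q\ge q\}.$$

If $sp>n$, one may take $f=0$, so that $O\cap\{Q\geq q\}$ is a null set.

**Proof:** Choose $\gamma>0$ with $\mu\{Q<q-2\gamma\}\ge\mu\{Q<q\}-\eta/3$. One can write $Q=Q_1+G_s*g$ a.e. on $W$, where $Q_1$ is continuous, $g$ is supported in $[-1,2]^n$, and $\|g\|_p\le\gamma\eta/3$.

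Indeed, for $sp>n$ take $g=0$, and for $s=0$ use the density of continuous functions. Otherwise write $Q=G_s*u$, and let $g$ be the restriction of $u$ to $[-1,2]^n\cap\{|u|>M\}$ with $M$ large. Then $u-g$ is a bounded function plus a function vanishing on $[-1,2]^n$. Both have continuous potentials on $W$, because $G_s\in L^1$ and $G_s1_{\{|x|\ge1\}}\in L^{p'}$.

Put $f=|g|/\gamma$. On the relatively open set $\{Q_1<q-\gamma\}$, the inequality $Q\ge q$ implies $G_s*f\ge1$ a.e. Up to a null set, this open set contains $\{Q<q-2\gamma\}\setminus\{G_s*f\ge1\}$. By (6) its measure is at least $\mu\{Q<q\}-2\eta/3$. Approximating it from inside by cells gives $O$. ∎

**HIERARCHICAL SEARCH AND THE BASEPOINT:** For a cell $C$ let $\beta(C)=\mu(B\cap C)/\mu(C)$. The dominance of stratified sampling [6,7] takes the following form.

**Lemma 2:** For every level $m$ with $T=S^m\le k$,

$$(8)\quad \Phi_k\le\prod_{C\text{ of level }m}\beta(C)^{\lfloor k/T\rfloor}.$$

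**Proof:** The event that the first $l$ points routed through $C$ lie in $B$ depends only on the automata of $C$ and its descendants. It is shown by induction on $l$ that its probability is at most $\beta(C)^l$. This is clear for $l\le1$.

For $l\ge2$ write $l=uS+d$ with $0\le d<S$. Each subcell $C_i$ receives $u$ points, and those in a uniformly random set $D$ of $d$ subcells receive one more. Every subcell receives fewer than $l$ points. The probability is therefore at most
$$\prod_{i=1}^S\beta(C_i)^u\cdot E\Big\{\prod_{i\in D}\beta(C_i)\Big\}\le\beta(C)^{l},$$
by Maclaurin's inequalities, since $\beta(C)$ is the mean of the $\beta(C_i)$.

Each cell of level $m$ receives at least $\lfloor k/T\rfloor$ of the first $k$ points. Independence between these cells gives (8). ∎

**Theorem 1:** For every $Q\in\mathcal H^{s,p}$ and $\varepsilon>0$, the hierarchical sequence satisfies:

(a) if $s=0$, then $k^{-1}\log(1/\Phi_k)\to\infty$;

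(b) if $0<sp<n$, then $\liminf\ (k\log k)^{-1}\log(1/\Phi_k)\ge\kappa\theta_Q$;

(c) if $sp=n$, then $k^{-p'}\log(1/\Phi_k)\to\infty$;

(d) if $sp>n$, then $\Phi_k=0$ for all large $k$.

**Proof:** Apply Lemma 1 with $q=q_{min}+\varepsilon$ and a small $\eta<\theta_Q/2$. Consider levels $m$ so large that $O$ is a union of cells of level $m$, and put $T=S^m$. In case (d) these cells have $\beta(C)=0$, and (8) applies.

In case (a), $\mu(O\cap B)\le\eta^p$. There are at least $\theta_QT/2$ cells in $O$, and the mean of $\beta(C)$ over them is at most $2\eta^p/\theta_Q<1$. Take $T\le k<ST$. By (8) and the inequality between the arithmetic and geometric means,
$$\log(1/\Phi_k)\ge\frac{\theta_Qk}{2S}\log\frac{\theta_Q}{2\eta^p}.$$
Since $\eta$ is arbitrary, (a) follows.

Now let $0<sp\le n$. Let $\delta$ be the side of $C$, and $C^*$ the concentric cube of side $3\delta$. For $x,x'\in C$ and $y\in[-1,2]^n\setminus C^*$ one has $|x'-y|\le(1+\sqrt n)|x-y|$. By (P1) there is a constant $A_0$ such that

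$$(9)\quad G_s(x-y)\le A_0G_s(x'-y).$$

Call a cell $C\subseteq O$ *clean* if $G_s*f\le1/(2A_0)$ at some point of $C$. By (6), the number $T'$ of clean cells satisfies
$$T'\ge\theta'T,\qquad\theta'=\theta_Q-\eta-(2A_0\eta)^p.$$
Put $e_C=\int_{C^*}f^p$, so that $\sum_C e_C\le3^n\eta^p$.

On a clean cell, (9) shows that the part of $f$ outside $C^*$ contributes at most $1/2$ to $G_s*f$. Hence $G_s*(f1_{C^*})\ge1/2$ a.e. on $B\cap C$. Write $\mu(B\cap C)=\rho^n$. One may assume $\rho>0$, since otherwise the product (8) vanishes.

Split the kernel into its parts $G'$ on $|x|<\rho$ and $G''$ on $\rho\le|x|\le2\sqrt n\,\delta$. Larger distances do not occur between $C$ and $C^*$. Take norms in $L^p(B\cap C)$, using Young's inequality for $G'$ and Hölder's for $G''$:

$$(10)\quad \tfrac12\rho^{n/p}\le\big(\|G'\|_1+\rho^{n/p}\|G''\|_{p'}\big)\,e_C^{1/p}.$$

By (P1),
$$\|G'\|_1\le A\rho^s,\qquad \|G''\|_{p'}^{p'}\le A\int_\rho^{2\sqrt n\,\delta}x^{p'(s-n/p)-1}\,dx .$$
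Since $\beta(C)=T\rho^n=(\rho/\delta)^n$ and $n/(n-sp)=1+\kappa$, inequality (10) yields

$$(11)\quad \beta(C)\le T(Ae_C)^{1+\kappa}\qquad(sp<n),$$

$$(12)\quad 1+\log(1/\beta(C))\ge(Ae_C)^{-1/(p-1)}\qquad(sp=n).$$

In case (b), (11) and the inequality between the means give, for small $\eta$,
$$\prod_{C\text{ clean}}\beta(C)\le\big[T(A\eta^p/T')^{1+\kappa}\big]^{T'}\le T^{-\kappa\theta'T}.$$
Choose $\eta k/S<T\le\eta k$. Then (8) gives $\log(1/\Phi_k)\ge\kappa\theta'(1-\eta)k\log(\eta k/S)$. Let $k\to\infty$ and then $\eta\to0$.

In case (c), at least half of the clean cells have $e_C\le2\cdot3^n\eta^p/T'$. With $T\le k<ST$, (8) and (12) give
$$\log(1/\Phi_k)\ge\frac{T'}2\Big[\Big(\frac{T'}{A\eta^p}\Big)^{1/(p-1)}-1\Big].$$
Thus $\liminf k^{-p'}\log(1/\Phi_k)\ge(\theta'/\eta)^{p'}/A$, which tends to infinity as $\eta\to0$. ∎

**A LOWER BOUND FOR ALL PROCEDURES:** The idea is to lower a given function $Q_0$ on a region that the procedure seldom visits, while leaving it unchanged on many small cells. If every visit falls in these cells, the change goes unnoticed. The symbols $\text{Prob}_0$ and $E_0$ refer to the run on $Q_0$.

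**Lemma 3:** Let $v:W\to[0,1]$ be measurable with $\mu\{v=1\}>0$, and put

$$(13)\quad Q=(1-v)Q_0+vq^*,\qquad q^*=\inf Q_0-2\varepsilon .$$

Then $Q$ has minimum $q^*$, attained on $\{v=1\}$, and every procedure satisfies
$$F_j(Q)\ge\text{Prob}_0\{v(w_1^*)=\dots=v(w_j^*)=0\}.$$

**Proof:** The first assertion is clear. Use the same random element in the runs on $Q_0$ and $Q$. On the stated event the runs coincide up to time $j$, by induction. All values measured are then at least $q^*+2\varepsilon$. ∎

Define

$$(14)\quad \Lambda(k,t)=\begin{cases}\kappa k\log k+tk&\text{if } 0\le sp<n,\\ tk^{p'}&\text{if } sp=n.\end{cases}$$

**Theorem 2:** Let $sp\le n$, $Q_0\in\mathcal H^{s,p}$, $q\in R$, $B_0=\{Q_0>q\}$ and $0<\theta<\theta_1<\mu(B_0)$. Run any procedure on $Q_0$. Let $\nu_j$ be the expected number of its first $j$ trials that lie in $B_0$, and put

$$(15)\quad k_j=\lfloor\theta_1\nu_j/\mu(B_0)\rfloor+1 .$$

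Let $\varepsilon>0$, an infinite set $J$ of positive integers and a sequence $t_j\to\infty$ be given. Then there is a $Q\in\mathcal H^{s,p}$ with $\theta_Q>\theta$ such that

$$(16)\quad F_j(Q)\ge\exp(-\Lambda(k_j,t_j))\quad\text{for infinitely many } j\in J.$$

**Proof:** 1°) *The region.* Fix $\theta<\theta_2<\theta_3<\theta_1$. Take $\eta>0$ so small that
$$(4\eta)^p<\theta_2-\theta,\qquad \mu(B_0)-\eta>\theta_3,\qquad c=1-\frac{\theta_3\,\mu(B_0)}{\theta_1(\mu(B_0)-\eta)}>0 .$$
Lemma 1, applied to $-Q_0$ and $-q$, gives $O$ and $f_0\geq0$ with $\mu(O)\ge\mu(B_0)-\eta$, $\|f_0\|_p\le\eta$, and $G_s*f_0\ge1$ a.e. on $O\setminus B_0$.

Divide $O$ into $L$ cells of one level, so fine that some number $l$ of them have total measure in $(\theta_2,\theta_3)$. For each $j$ select the $l$ cells whose interiors receive the fewest expected visits to $B_0$ up to time $j$. One selection occurs for infinitely many $j\in J$, and only these $j$ are kept.

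Let $O'$ be the union of the selected interiors, and $K_j$ the number of trials in $O'\cap B_0$ up to time $j$. Then $E_0\{K_j\}\le l\nu_j/L\le(1-c)k_j$, so

$$(17)\quad \text{Prob}_0\{K_j\le k_j\}\ge c\qquad(j\in J).$$

Fix a smooth $\chi$ with $0\le\chi\le1$, compact support in $O'$, and $\mu\{\chi=1\}>\theta_2$.

2°) *The cost of one cell.* Let $C$ have centre $x_0$ and side $\delta\le1/2$. Put
$$f_C(y)=\begin{cases}A\,\delta^{-s}\,1_{\{|y-x_0|<\sqrt n\,\delta\}}&\text{if } sp<n,\\[2pt] \dfrac{A\,|y-x_0|^{-s}}{\log(1/\delta)}\,1_{\{\delta<|y-x_0|<1\}}&\text{if } sp=n.\end{cases}$$
Let $|x-x_0|<\sqrt n\,\delta$. On the support of $f_C$ one has $|x-y|\le2\sqrt n\,\delta$ in the first case, and $|x-y|\le(1+\sqrt n)|y-x_0|$ in the second. By (P1), or trivially if $s=0$, a large enough $A$ makes $G_s*f_C\ge1$ on this neighbourhood of $C$. Direct integration gives

$$(18)\quad \|f_C\|_p^p\le h(\delta)=\begin{cases}A\,\delta^{n-sp}&\text{if } sp<n,\\ A\,(\log(1/\delta))^{1-p}&\text{if } sp=n.\end{cases}$$

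3°) *Covering the visits.* Fix $i\ge1$ and $j\in J$, and write $k=k_j$. Let $\delta$ be the largest of $1/2,1/4,\dots$ for which $T=\delta^{-n}\ge k$ and $k\,h(\delta)\le(2^{-i}\eta)^p$. With a constant $M_i$ independent of $k$, (18) gives
$$T/k\le M_ik^\kappa\quad(sp<n),\qquad \log T\le M_ik^{1/(p-1)}\quad(sp=n).$$

Every set of at most $k$ points lies in a union of $k$ cells of side $\delta$. There are $\binom Tk\le(eT/k)^k$ such unions. By (17), one of them contains all of the first $j$ trials that fall in $O'\cap B_0$ with probability at least

$$(19)\quad c\,(k/(eT))^k\ge\exp(-\Lambda(k,M_i')),$$

where $M_i'$ does not depend on $j$. Let $g_{ij}$ be the maximum of $f_C$ over the cells of this union. Then $\|g_{ij}\|_p\le2^{-i}\eta$, and $G_s*g_{ij}\ge1$ on the union.

4°) *The function.* Choose $j_1<j_2<\dots$ in $J$ with $t_{j_i}\ge M_i'$. Put

$$(20)\quad f=f_0+\sum_{i\ge1}g_{ij_i},\qquad v=\chi\cdot\big(1-H(G_s*f)\big)\cdot1_{B_0},$$

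and define $Q$ by (13). The factor $1_{B_0}$ changes $v$ only on a null set, because $G_s*f\ge1$ a.e. on $O\setminus B_0$. Hence $Q\in\mathcal H^{s,p}$ by (P2) and (P3).

Since $\|f\|_p\le2\eta$, (6) gives $\mu\{v=1\}\ge\theta_2-(4\eta)^p>\theta$, and so $\theta_Q>\theta$. Finally, $v$ vanishes outside $O'\cap B_0$ and on each chosen union of cells. Lemma 3 and (19) give (16) for $j=j_1,j_2,\dots$. ∎

**Corollary:** Parts (a)-(c) of Theorem 1 cannot be improved by any procedure. Precisely, let a procedure, $\varepsilon$ and $t_j\to\infty$ be given.

- If $s=0$, some $Q\in\mathcal H^{s,p}$ has $F_j\ge\exp(-t_jj)$ infinitely often.
- If $0<sp<n$ and $\kappa'>\kappa$, some $Q\in\mathcal H^{s,p}$ has $F_j\ge\exp(-\kappa'\theta_Q\,j\log j)$ infinitely often.
- If $sp=n$, some $Q\in\mathcal H^{s,p}$ has $F_j\ge\exp(-t_jj^{p'})$ infinitely often.

**Proof:** Take $Q_0=0$ and $q=-1$, so that $k_j=\lfloor\theta_1j\rfloor+1\le j$. For the second assertion choose $\kappa\theta_1<\kappa'\theta$ and use a sequence $t_j=o(\log j)$. ∎

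**Remark:** The bound does not rest on altering functions on null sets. If $Q_0$ is continuous, one can take $f_0=0$ and $O\subseteq B_0$, and the factor $1_{B_0}$ is superfluous. Then $Q$ is lower semicontinuous. On the event used in the proof it equals $Q_0$ near every trial point, so measuring derivatives would not help.

**RATES OF CONCENTRATION:** A sequence is called *deficient* along an infinite set $J$ if, for $j\in J$, it has the order shown in the last column of the table. The condition of a row fails exactly when the sequence is deficient along some $J$.

**Theorem 3:** Fix one of the five classes, a procedure and $\varepsilon>0$. Let $Q_0$ be any member of the class whose fault set $B_0$ has positive measure. Suppose that $N_j(Q_0)$ is deficient along $J$. Then for every $b>0$ the class contains a $Q$ such that

$$(21)\quad F_j(Q)\ge j^{-b}\quad\text{for infinitely many } j\in J .$$

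**Proof:** *Rows 2 and 4.* Apply Theorem 2 to the fault set, so that $\nu_j=N_j(Q_0)$. Along $J$ one has $k_j=o(\log j)$ in row 2, where $\kappa=0$, and $k_j^{p'}=o(\log j)$ in row 4. If $t_j$ grows slowly enough, then $\Lambda(k_j,t_j)=o(\log j)$.

*Row 3.* Let $N_j(Q_0)\le x\ell_j$ for large $j\in J$. Take $t_j=\sqrt{\log\log j}$ in Theorem 2. Since $\log k_j\le\log\log j$ for large $j\in J$,

$$(22)\quad \Lambda(k_j,t_j)\le\Big(\frac{\kappa\theta_1x}{\mu(B_0)}+o(1)\Big)\log j .$$

It suffices to take $\theta_1$ small.

*Row 5.* The sequence $N_j(Q_0)$ is nondecreasing, hence bounded. By Lemma 1 applied to $-Q_0$, the set $B_0$ contains almost all of some cell. Among sufficiently many disjoint open subcubes of that cell there is one, $C$, for which the expected total number of trials in $C\cap B_0$ is below $1/2$. Let $\chi$ be smooth with values in $[0,1]$, supported in $C$ and equal to 1 on a ball. Lemma 3 with $v=\chi1_{B_0}$ gives $F_j(Q)\ge1/2$ for all $j$, and $Q$ is in the class by (P3).

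*Row 1.* Let $N_j(Q_0)\le x\log j$ for large $j\in J$. Split $B_0$ into $L>2x/b$ sets of positive measure. After passing to an infinite subset of $J$, one of them, $D$, receives at most $x\log j/L$ of the first $j$ trials in expectation. With probability at least $1/2$ it therefore receives at most $k=\lfloor2x\log j/L\rfloor+1$ of them.

The set $D$ depends on countably many coordinates. For any two distinct remaining coordinates $\alpha,\alpha'$, let $Q_{\alpha\alpha'}$ be given by (13), with $v$ the indicator of
$$D\cap\{w:w(\alpha)\ne w(\alpha')\}.$$
This set has measure $\mu(D)/2>0$. Suppose that (21) fails for every pair. Colour each pair by an integer beyond which $F_j(Q_{\alpha\alpha'})<j^{-b}$ on $J$.

The Erdős-Rado theorem [18] states that if the pairs of a set of cardinality greater than $2^{\aleph_0}$ receive countably many colours, then all pairs of some uncountable subset have the same colour. Take $j\in J$ beyond that colour, and take $R=2^{k+1}$ coordinates from that subset.

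At most $k$ trials in $D$ divide these coordinates into at most $2^k$ groups, according to the bits they show. By the Cauchy-Schwarz inequality, at least $R^2/2^k-R=R^2\,2^{-k-1}$ ordered pairs of distinct coordinates lie in a common group. On averaging over the pairs, some fixed pair agrees on all of the first $j$ trials in $D$ with probability at least $2^{-k-2}$. Lemma 3 gives
$$F_j(Q_{\alpha\alpha'})\ge2^{-k-2}\ge\tfrac18\,j^{-b\log2}.$$
This exceeds $j^{-b}$ for large $j$, a contradiction. ∎

**Theorem 4:** For each of the five classes and every schedule, the following are equivalent.

(i) The sequence $a_j$ satisfies the condition in the table.

(ii) The algorithm 1°)-3°) has $r_j=\pi_j\mu(B)+O(j^{-b})$ for all $Q$ in the class, all $\varepsilon>0$ and all $b>0$.

(iii) Some procedure has $N_j=O(a_j)$ for all $Q$ in the class and all $\varepsilon>0$.

The implied constants may depend on $Q$, $\varepsilon$ and $b$.

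**Proof:** Under (i), $\log(1/\Phi_{\lfloor a_j\rfloor})/\log j\to\infty$. In row 1 this follows from $\Phi_k\le e^{-\theta_Qk}$, and in the other rows from Theorem 1. Then (4) gives (ii). Summing (ii) with $b=2$ gives (iii), since $a_j\ge1$.

Suppose that (iii) holds and (i) fails. Then $a_j$ is deficient along some $J$. So is $N_j(Q_0)$, for any $Q_0$ and $\varepsilon$ with a fault set of positive measure. By Theorem 3 and (3), some $Q$ in the class has $N_j(Q)\ge\sqrt j$ for infinitely many $j\in J$. This contradicts (iii), because $a_j=O(\log j)$ on $J$. ∎

In row 3 the order $\ell_j$ is missed only because $\theta_Q$ can be arbitrarily small. When a lower bound on $\theta_Q$ is known, there is an exact constant, as in the theorem of Lai and Robbins.

**Theorem 5:** Let $0<sp<n$, and fix $\varepsilon>0$ and $0<\theta<1/2$. Consider the class of all $Q\in\mathcal H^{s,p}$ with $\theta_Q>\theta$. Suppose that a procedure has $N_j=O(j^b)$ for every $b>0$ and every $Q$ in this class. Then every member $Q_0$ whose fault set satisfies $\mu(B_0)>\theta$ has

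$$(23)\quad \liminf_{j\to\infty}\ N_j(Q_0)\,\frac{\log\log j}{\log j}\ \ge\ \frac{n-sp}{sp}\cdot\frac{\mu(B_0)}{\theta}.$$

For the algorithm 1°)-3°) with $a_j\sim\ell_j/(\kappa\theta)$, the limit exists and equals the right-hand side for every member of the class.

**Proof:** If (23) fails, there is an $x<\mu(B_0)/(\kappa\theta)$ with $N_j(Q_0)\le x\ell_j$ on an infinite set $J$. Choose $\theta_1\in(\theta,\mu(B_0))$ with $\kappa\theta_1x<\mu(B_0)$. Theorem 2, (22) and (3) give a $Q$ with $\theta_Q>\theta$ and a $b>0$ such that $N_j(Q)\ge j^b$ infinitely often. This contradicts the hypothesis.

For the algorithm, Theorem 1(b) gives $\Phi_{\lfloor a_j\rfloor}\le j^{-\theta_Q/\theta+o(1)}$, which is summable. By (4), $N_j=\mu(B)a_j+O(1)$. ∎

**EXAMPLES:** The pure probabilistic search of [1] draws a new point from $\mu$ with probability $\pi_j$, independently at each iteration, and otherwise repeats the basepoint. With $u=1-\mu(B)$ it has
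$$F_j=\prod_{i\le j}(1-u\pi_i),\qquad r_j\le\pi_j+F_{j-1}.$$
It therefore makes $O(a_j)$ faults in expectation if $a_j/\log j\to\infty$. On the other hand, $F_j\ge e^{-2ua_j}$ for $u\le1/2$, and $u$ can be arbitrarily small even for smooth $Q$. By (3), this search needs $a_j/\log j\to\infty$ in all five classes. Row 1 shows that in the generality of [1], where $W$ is arbitrary, no procedure does better.

For Borel functions on the cube, the schedule $\pi_j=c/j$ ($j\ge2$) gives $r_j\le c/j$ eventually, however small $c\in(0,1)$ is. Suppose instead that a procedure achieves $r_j=o(1/j)$ on a single function whose fault set has positive measure. By Theorem 3, for each $b>0$ it then has $r_j\ge j^{-b}$ infinitely often on another function. The best rate for the mean degree of concentration is thus exactly of order $1/j$.

Consider finally bounded functions with a square integrable gradient ($s=1$, $p=2$).

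- On an interval, the expected number of faults can grow arbitrarily slowly.
- On a square, its best order is $\sqrt{\log j}$.
- On a three-dimensional cube, every order above $\log j/\log\log j$ is attainable, but that order itself is not. With $\pi_j=1$, the exponential bound of [1] improves to $F_j\le j^{-(2\theta_Q-o(1))j}$, and no procedure can replace the 2 by a larger number.

**CONCLUSION:** The divergence of the sum of the search probabilities ensures convergence. The rate at which this sum must diverge, if the expected number of faults is to be of the same order, has been found for five classes of bounded performance indices. One hierarchical sequence of trial points attains all the rates on the cube, and no adaptive procedure improves on them.

The results concern expectations at fixed $\varepsilon$, and the hard function depends on the procedure. Noisy measurements are not treated, nor are product spaces whose number of coordinates is uncountable but at most $2^{\aleph_0}$.
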